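# Limits of Parameter-Free Learning Automata with Bayesian Self-Judgment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian learning automaton can decide for itself when to stop, by declaring an action optimal once its posterior probability of being optimal exceeds a fixed threshold. This rule has been proposed as a way to obtain high accuracy in all environments without tuning. For smooth priors, the law of the iterated logarithm is a known obstacle. It does not say whether another prior or another exploration strategy could remove the difficulty.

We prove that the obstacle survives without any smoothness. Let $r$ actions have independent priors with a common law whose support contains an interval. Then, for every threshold and every exploration strategy, a convergent automaton has worst-case accuracy at most $1/r$, the accuracy of guessing. For an arbitrary joint prior with full support and no mass on ties, the bound is $1/2$ under any persistent exploration. The second result extends to general hypotheses on finite response sets, and shows that no prior with full support turns equal-tailed credible intervals into a confidence sequence. Finally, for cyclic exploration we find the price of a repair. A threshold $1-\delta_0(\log n)^{-\beta}$ fails for every common prior of the above kind if $\beta<1$, and succeeds with a beta prior if $\beta>1$.

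## I. Introduction

A learning automaton (LA) interacts with a random environment in order to find the action with the largest reward probability [1]. Its *accuracy* is the probability that it converges to that action. Classical schemes reach a prescribed accuracy only after their parameters have been tuned to the environment, and tuning can cost far more interactions than learning.

Ge, Li, Li and Ren [2] proposed the parameter-free learning automaton (PFLA) to remove this cost. It gives every action a $Beta(2,1)$ prior and stops when some action is optimal with posterior probability above $\eta$. They infer that its accuracy is approximately at least $\eta$, whatever the environment. The same stopping rule is common in Bayesian A/B testing [3], and Russo [4] asked about its frequentist error in best-arm identification.

Bayes' formula justifies the bound $\eta$ only on average over the prior. One could still hope for a bound in every environment by redesigning the scheme. The prior might be singular, have atoms, or crowd its mass near ties. The exploration strategy might steer the posterior away from the threshold until the evidence is reliable. Normal approximations say nothing about such designs, and they are the subject of this paper.

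Our contributions are the following.

1. For independent priors with a common law whose support contains an interval, no exploration strategy and no fixed threshold give a convergent automaton worst-case accuracy above $1/r$ (Theorem 1, Corollary 1).
2. Take any joint prior with full support, any hypotheses whose boundary has prior mass zero, and any persistent exploration. In a generic boundary environment, the posterior almost surely comes arbitrarily close to certainty in a false hypothesis (Theorem 2). This bounds the worst-case accuracy by $1/2$ and rules out anytime-valid equal-tailed credible intervals (Corollaries 2 and 3).
3. Under cyclic exploration, the critical exponent for thresholds $1-\delta_0(\log n)^{-\beta}$ is $\beta=1$. No common prior as in item 1 improves on the beta prior in this respect (Theorem 3).

Section II fixes the model and reviews earlier work. Section III defines the automata under study. Section IV contains the analysis, Section V discusses its scope, and Section VI concludes.

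## II. Related Works

An environment has actions $a_1,\dots,a_r$ and a finite set of $q$ responses. Action $a_i$ returns independent responses with a strictly positive distribution $\theta_i$. In the *P-model*, $q=2$ and we identify $\theta_i$ with the reward probability in $(0,1)$. We work in the P-model except in Section IV-C. Table I lists the main notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\Theta$ | the convex set of all environments $\theta=(\theta_1,\dots,\theta_r)$ |
| $P_\theta$ | the law of the interaction in environment $\theta$ |
| $\lvert\theta-\theta'\rvert$ | the largest difference between corresponding coordinates |
| $B(t,\rho)$ | the closed ball in $\Theta$ with center $t$ and radius $\rho$ |
| $\Pi,\ \Pi_k$ | the prior on $\Theta$, and the posterior after $k$ interactions |
| $\mathcal H_i$ | the environments in which $a_i$ is the unique optimal action |
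| $\mathrm{kl}(x,\theta)$ | the Bernoulli Kullback–Leibler divergence |

A set is *residual* if it contains a countable intersection of dense open sets. In the spaces used below, residual sets are dense by Baire's theorem.

Earlier work bears on two questions.

### A. Does a high posterior probability certify accuracy?

On average over the prior it does, at every stopping time [5]. This averaged guarantee is the basis of Bayesian fixed-confidence identification [6].

In a fixed environment, repeated testing can reach a foregone conclusion by the law of the iterated logarithm [7]. The same argument applies to posteriors that are approximately normal, and so to PFLA with two actions. The recent survey [3] classifies posterior thresholds under continuous priors as having no error control, working in a normal model.

Positive results are known when a simple null hypothesis has positive prior mass [8], and when nuisance parameters have a group structure [9]. Difficulties with default priors are documented in [10]. We know of no earlier impossibility theorem for the composite hypotheses considered here that allows arbitrary irregular priors and adaptive exploration.

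Baire category was applied to Bayesian inference by Freedman [11], for infinite-dimensional models, and by Belot [12], for generic data sequences. In our setting the model is finite-dimensional and the posterior is consistent, and the failure has probability one in a fixed environment.

### B. How fast must the threshold approach one?

Farrell [13] showed that testing a sign without an indifference zone has an iterated-logarithm cost in sample size. Matching boundaries are classical [14], and versions for adaptive sampling are given in [15]. For Gaussian rewards and flat priors, Shang et al. [16] proved that a posterior threshold $1-(\log n)^{-4+o(1)}$ is valid under every sampling rule.

A lower bound on sample size does not constrain the posterior threshold, because the prior itself might supply the necessary caution. Theorem 3 shows that a common independent prior cannot do so.

## III. Self-Judging Learning Automata

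### A. Self-Judgment

An automaton consists of an exploration strategy, a stopping rule and an output. It *converges* when it stops. Its *worst-case accuracy* is the infimum, over environments with a unique optimal action, of the probability that it stops and outputs that action.

We call the automaton *self-judging* if there are $\eta<1$ and $p>0$ such that, whenever it is still running and $\max_i\Pi_k(\mathcal H_i)>\eta$, it stops with conditional probability at least $p$. It may also stop at other times, and its output is unrestricted. The definition covers both exact and Monte Carlo evaluation of the posterior.

### B. Exploration Strategy

An exploration strategy is any rule, possibly randomized, that selects the next action from the history. We regard it as defined for all times, including those after stopping.

A strategy is *persistent* if there is $c_0>0$ with the following property. After any history, in any environment and for any $k$, every action is selected at least $c_0k$ times in the next $k$ steps, except with probability at most $c_0^{-1}e^{-c_0k}$.

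Cyclic exploration and the two-action rule of PFLA are persistent. So is every adaptive rule whose selection probabilities have a positive lower bound.

### C. Initialization

A *common prior* is a product $\Pi=\pi^{\otimes r}$, where $\pi$ is a probability measure on $(0,1)$ whose support contains an open interval $I$. Nothing else is assumed about $\pi$. In particular it may have atoms, which give ties positive prior probability. By shrinking $I$, we take its closure to lie in $(0,1)$.

After $n$ selections with empirical mean $x$, the posterior of an action is
$$\pi_{n,x}(d\theta)\propto e^{-n\,\mathrm{kl}(x,\theta)}\pi(d\theta).$$
We use this formula for all real $x\in[0,1]$. Joint priors that need not be products are treated in Section IV-C.

## IV. Performance Analysis

### A. Preliminaries

We represent the responses of $a_i$ as an i.i.d. stream $Y_{i,1},Y_{i,2},\dots$, whose $n$th entry is revealed by the $n$th selection of $a_i$. The probability of an event determined by finitely many steps is continuous in $\theta$.

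We use the bounds
$$2(x-\theta)^2\le \mathrm{kl}(x,\theta)\le \frac{(x-\theta)^2}{\theta(1-\theta)}.\tag{1}$$
We also use Hoeffding's maximal inequality for the running mean $\bar Y_n$ of a Bernoulli($\theta$) stream,
$$P(\exists n\ge m:\ \bar Y_n-\theta\ge u)\le e^{-2mu^2},\tag{2}$$
and its counterpart for downward deviations.

The letters $c,C$ denote positive constants that may change from line to line. Named constants are local to their subsection.

**Lemma 1.** *Suppose $l\ge2$ actions share the largest reward probability in environment $t$. If an automaton converges $P_t$-almost surely, its worst-case accuracy is at most $1/l$.*

*Proof.* Given $\varepsilon>0$, choose $n$ such that the automaton stops by time $n$ with $P_t$-probability at least $1-\varepsilon$. One of the $l$ actions is output by time $n$ with probability at most $1/l$. Raise its reward probability by $h$, so that it becomes uniquely optimal. By continuity, the accuracy is at most $1/l+\varepsilon+o(1)$ as $h\downarrow0$. ∎

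**Lemma 2.** *Let $\mu$ be a probability measure and $D>0$, with $\limsup_{\rho\downarrow0}\rho^{-D}\mu(B(t,\rho))=\infty$. Then there are arbitrarily small $\rho$ for which*
$$\mu(B(t,s\rho))\le 2s^D\mu(B(t,\rho))\qquad\text{for all }s\ge1.\tag{3}$$

*Proof.* Choose $\rho\ge\rho_0$ at which $\rho^{-D}\mu(B(t,\rho))$ is at least half its supremum over $[\rho_0,\infty)$. This gives (3). The supremum tends to infinity as $\rho_0\downarrow0$, which forces $\rho\to0$. ∎

### B. A Common Prior and Arbitrary Exploration

We look for a level $y$ and a sample size $m$ after which the posterior of one action has two reasonably likely futures. In one it stays below $y$ forever, and in the other it moves almost entirely above $y$. Whatever the strategy does, some action is the last to receive $m$ selections. That action can take the second future while all the others take the first.

Fix $\delta\in(0,1/2)$. Constants in this subsection depend only on $I$ and $\delta$. For $x<x'$,
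$$\frac{d\pi_{n,x'}}{d\pi_{n,x}}(\theta)\propto \exp\{n(x'-x)\operatorname{logit}\theta\},\qquad (\operatorname{logit})'\ge4.\tag{4}$$
Hence $\pi_{n,x}$ is stochastically increasing in $x$.

**Lemma 3.** *There is a constant $\Lambda\ge1$ such that every subinterval of $I$ contains a point $t_0$ with the following property. For some arbitrarily small values of $\rho$,*
$$\pi_{n,x}(|\theta-t_0|>\Lambda w\rho)\le\delta/2\tag{5}$$
*whenever $n\ge\rho^{-2}$, $w\ge1$ and $|x-t_0|\le w\rho$.*

*Proof.* Bisect a closed subinterval repeatedly, always keeping a half of larger mass. The limit point $t_0$ satisfies the hypothesis of Lemma 2 with $D=2$. Take $\rho$ as in (3), small enough that $B(t_0,\rho)\subset I$.

Compare the shells $jw\rho<|\theta-t_0|\le(j+1)w\rho$ with $B(t_0,\rho)$. By (1), the left side of (5) is at most
$$\sum_{j\ge\Lambda}2(j+1)^2w^2\exp\{-n\rho^2w^2[2(j-1)^2-C]\}.$$
For a large integer $\Lambda$, this is at most $\delta/2$, uniformly in $w\ge1$ and $n\rho^2\ge1$. ∎

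**Lemma 4.** *There is a constant $K$ such that, for every subinterval of $I$, there are arbitrarily large integers $m$ with the following property. For some $x$ in the subinterval, some level $y$ and some integer $n'\in[2m,3m]$,*
$$\pi_{n,x}((y,1))\le\delta\ \text{ for all }n\ge m,\qquad \pi_{n',\,x+K/\sqrt m}((y,1))\ge1-\delta.\tag{6}$$

*Proof.* Define the upper quantile
$$b(n,x)=\max\{y:\pi_{n,x}([y,1))\ge\delta\}.$$
It is nondecreasing and upper semicontinuous in $x$, and $\pi_{n,x}((b(n,x),1))\le\delta$. By (1) and the support assumption, $b(n,x)\to x$ uniformly on compact subsets of $I$. Wherever (5) applies, $|b(n,x)-t_0|\le\Lambda w\rho$.

Put $\ell=4\Lambda+2$ and $w=10\Lambda+4$. Take $t_0$ in the interior of the subinterval and a small $\rho$ from Lemma 3, and let $M=\lceil\rho^{-2}\rceil$. Apply Lemma 3 again inside $(t_0+(w-1)\rho,\ t_0+w\rho)$. This gives a point $t_1$ in that interval and an integer $n_1\ge M$ with
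$$b(n_1,t_1)>t_1-2\Lambda/\sqrt{n_1}.$$

Consider
$$\Psi(n,x)=b(n,x)-\frac x2+\frac{2\Lambda}{\sqrt n},\qquad n\ge M,\quad t_0-\ell\rho\le x\le t_1.$$
We have $\Psi(n_1,t_1)>t_1/2$, while $\sup_x\Psi(n,x)\to t_1/2$ as $n\to\infty$. So $\Psi$ attains its maximum at some $(n_*,x_*)$, and the maximum exceeds $t_1/2$.

For $x\le t_0$ we have $b(n,x)\le t_0+\Lambda\rho$, and therefore
$$\Psi(n,x)\le t_0/2+(5\Lambda+1)\rho<t_1/2.$$
Thus $x_*>t_0$. Set
$$b_*=b(n_*,x_*),\qquad x=x_*-\ell/\sqrt{n_*},\qquad y=b_*-1/\sqrt{n_*}.$$
The point $x$ is in the domain of $\Psi$. By maximality, for every $n\ge M$,
$$b(n,x)\le b_*-\frac{\ell}{2\sqrt{n_*}}+\frac{2\Lambda}{\sqrt{n_*}}=y.$$
This gives the first part of (6) for any $m\ge M$.

Next we choose $m$ and $n'$ so that $\pi_{n',x_*}([b_*,1))\ge c$. There are two cases.

1. *Case $n_*\ge2M$.* Take $m=\lfloor n_*/2\rfloor$ and $n'=n_*$. The mass in question is at least $\delta$.
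2. *Case $n_*<2M$.* Take $m=M$ and $n'=2M$. By (5), the interval $[b_*,t_0+\Lambda w\rho]$ has $\pi_{n_*,x_*}$-mass at least $\delta/2$, and it lies within $C\rho$ of $x_*$. Passing from $n_*$ to $n'$ multiplies the unnormalized posterior by $e^{-(n'-n_*)\mathrm{kl}(x_*,\theta)}$. This factor is at most $1$ everywhere, and by (1) it is at least $c$ on that interval.

In both cases $m\le n_*\le3m$. By (4), raising $x_*$ by $K'/\sqrt m$ multiplies the posterior odds of $[b_*,1)$ against $(0,y]$ by at least
$$\exp\{4n'K'/\sqrt{mn_*}\}\ge e^{4K'}.$$
A large constant $K'$, with $K=K'+\ell$, gives the second part of (6). ∎

We can now state the first main result.

**Theorem 1.** *For every common prior there is a residual set $T\subset I$ with the following property. Let $t\in T$, let the environment be $(t,\dots,t)$, and let the exploration strategy be arbitrary. Then, almost surely, either some action is selected only finitely often or*
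$$\limsup_{k\to\infty}\ \max_i\Pi_k(\mathcal H_i)=1.$$

*Proof.* To each pair $(m,x)$ supplied by Lemma 4, attach the interval $(x-3/\sqrt m,\ x-2/\sqrt m)$. For each $\delta$ and $m_0$, the union of the intervals with $m\ge m_0$ is open and dense in $I$. Let $T$ be the intersection of these unions with $I$, over all $m_0$ and all rational $\delta$. It does not depend on the strategy.

Fix $t\in T$, a rational $\delta$ and an integer $N$. Let $E$ be the event that some action is selected finitely often, or that $\max_i\Pi_s(\mathcal H_i)\ge1-r\delta$ at some time $s\ge N$. We show that $E$ has conditional probability at least $c2^{-r}$ given the history up to any time $k$. Lévy's zero–one law then gives $P(E)=1$, which proves the theorem.

Condition on that history. Choose $(m,x,y,n')$ satisfying (6), with $t$ in the attached interval and $m>\max(k^2,N)$ large. Form auxiliary streams by replacing the entries already seen with fresh Bernoulli($t$) variables. The auxiliary streams are i.i.d., and their partial sums $S_{i,n}$ differ from the true ones by at most $k\le\sqrt m$. Define
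$$\begin{aligned}
L_i&=\{S_{i,n}/n\le t+1/\sqrt m\ \text{ for all }n\ge m\},\\
G_i&=\{S_{i,m}\ge mt-\sqrt m\},\\
R_i&=\{S_{i,n'}-S_{i,m}\ge(n'-m)t+(3K+11)\sqrt m\}.
\end{aligned}$$
By (2), $P(L_i\cap G_i)\ge1-2e^{-2}>1/2$. By the central limit theorem, $P(R_i)\ge c$.

On $L_i$, the true empirical mean of $a_i$ is at most $x$ at every sample size $n\ge m$. On $G_i\cap R_i$, its true empirical mean at sample size $n'$ is at least $t+(K+3)/\sqrt m\ge x+K/\sqrt m$.

Let $D_i$ be the event that $a_i$ is the last of the $r$ actions to reach $m$ selections, or is the action of smallest index that never reaches $m$. These events form a partition. Moreover, $D_i$ does not depend on the entries of stream $i$ after the $m$th. Hence $R_i$ is independent of $D_i\cap G_i\cap\bigcap_{j\ne i}L_j$, and
$$\sum_iP\Big(D_i\cap G_i\cap R_i\cap\bigcap_{j\ne i}L_j\Big)\ge c\,P\Big(\bigcap_j(G_j\cap L_j)\Big)\ge c2^{-r}.$$

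Suppose the $i$th event on the left occurs and every action is selected infinitely often. When $a_i$ receives its $n'$th selection, every other action has at least $m$ selections. By (6) and monotonicity, the posterior then gives probability at least $1-\delta$ to $\theta_i>y$, and to each event $\theta_j\le y$ with $j\neq i$. So $\mathcal H_i$ has posterior probability at least $1-r\delta$, and $E$ occurs. ∎

**Corollary 1.** *Let a self-judging automaton with a common prior converge almost surely in every environment with a unique optimal action. Then its worst-case accuracy is at most $1/r$.*

*Proof.* Work in $(t,\dots,t)$ with $t\in T$. Suppose that, with positive probability, the automaton never stops and selects $a_i$ at most $n$ times. This event involves only $n$ entries of stream $i$, so it keeps positive probability when $\theta_i$ is raised. That contradicts convergence in the new environment.

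Hence almost every run that never stops selects all actions infinitely often. By Theorem 1, such a run exceeds $\eta$ infinitely often, and on each occasion it stops with conditional probability at least $p$. So the automaton stops almost surely, and Lemma 1 applies with $l=r$. ∎

### C. Arbitrary Joint Priors and Hypotheses

Now let $r\ge1$ and $q\ge2$ be arbitrary, and fix a persistent strategy. Let $H_1,\dots,H_h$ be disjoint open subsets of $\Theta$, and let $Z$ be the complement of their union. Assume that
$$Z\ne\emptyset,\qquad Z\subset\operatorname{supp}\Pi,\qquad \Pi(Z)=0.\tag{7}$$

Fix $\delta\in(0,1)$ and an integer $N$. Call time $k$ *confident* if $\max_i\Pi_k(H_i)>1-\delta$, and let $\tau$ be the first confident time $k\ge N$. We shall refute the following supposition.

**(S)** There are $\kappa>0$, $t^\circ\in Z$ and $u_0\in(0,1)$ such that $P_t(\tau=\infty)\ge\kappa$ for all $t\in Z\cap B(t^\circ,u_0)$.

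The main difficulty is that $\Pi$ may vanish arbitrarily fast near $Z$. We first show that (S) forces polynomial prior mass around some point of $Z$. Near that point we then compare the errors required by Bayes' formula with the errors allowed by (S).

Shrink $u_0$ so that $\Theta_0=B(t^\circ,4u_0)$ is compact. Constants may depend on $\Theta_0,c_0,\delta$ and $\kappa$. They never depend on the number $\gamma$ introduced in Lemma 6.

Consider a block of at most $2k$ steps in which every action is selected at least $c_0k$ times. Let $n_i$ be the counts and $x$ the empirical response frequencies. The likelihood of the block is proportional to $L(\theta)=\exp\{-\sum_in_i\mathrm{KL}(x_i\|\theta_i)\}$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$L(\theta)\le e^{-ck|\theta-x|^2}\ \text{ on }\Theta,\qquad L(\theta)\ge e^{-Ck|\theta-x|^2}\ \text{ on }\Theta_0.\tag{8}$$

**Lemma 5.** *There is a constant $\Lambda\ge2$ such that the following hold conditionally on any finite history.*

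*(a) Let $\theta\in\Theta$, $k_0>0$ and $0<u\le1$. Except with $P_\theta$-probability $Ce^{-ck_0u^2}$, for every $k\ge k_0$ the next $k$ steps select each action at least $c_0k_0$ times and have frequencies $x$ with $|x-\theta|<u$.*

*(b) Let $\theta,\theta'\in\Theta_0$, and let $E$ be determined by the next $k$ responses and the randomization of the strategy. Then $P_\theta(E)^2\le e^{Ck|\theta-\theta'|^2}P_{\theta'}(E)$.*

*(c) Let $\theta\in B(t^\circ,2u_0)$ and $u\le u_0$, and suppose $B(\theta,u)$ has posterior mass at least $\mu$. Except with $P_\theta$-probability $Ce^{-cku^2}$, the posterior mass outside $B(\theta,\Lambda u)$ after $k$ further steps is at most $\mu^{-1}e^{-ku^2}$.*

*Proof.* Part (a) follows from persistence and from (2), applied to each coordinate. Part (b) is the Cauchy–Schwarz inequality, since each step multiplies the second moment of the likelihood ratio by at most $1+C|\theta-\theta'|^2$. For (c), work on the event in (a) with $k_0=k$. By (8), the mass in question is at most
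$$\mu^{-1}\exp\{-ck(\Lambda-1)^2u^2+4Cku^2\},$$
so a large $\Lambda$ suffices. ∎

**Lemma 6.** *For every $\gamma>0$ there are $n_0\ge N$ and a nonempty set $U\subset Z\cap B(t^\circ,u_0)$, open in $Z$, such that*
$$P_t(n_0<\tau<\infty)\le\gamma\qquad\text{for all }t\in U.\tag{9}$$

*Proof.* Let $V=\{t\in Z:|t-t^\circ|<u_0\}$ and $s_*=\inf_{t\in V}P_t(\tau=\infty)$. For large $n_0$, the open set $U=\{t\in V:P_t(\tau>n_0)<s_*+\gamma\}$ is nonempty. It satisfies (9). ∎

We need a bound on the posterior in terms of the prior. For $t\in U$, let $T_n$ be the following event: at every time in $[n,2n]$, all counts are at least $c_0n$ and the empirical frequencies are within $R_0/\sqrt n$ of $t$. By Lemma 5(a), we can fix a constant $R_0$ with $P_t(T_n)\ge1-\kappa/4$ for all large $n$.

For a large constant $C_1$ and any $t\in Z$, put
$$F(n,t)=\inf_{0<v\le u_0}\{-\log\Pi(B(t,v))+C_1nv^2\}.$$
Then $F\ge0$, and $F(n,t)=o(n)$ because $t\in\operatorname{supp}\Pi$. Apply (8) in Bayes' formula, restricting the denominator to $B(t,v)$ and optimizing over $v$. For $t\in U$, on $T_n$ we obtain
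$$\Pi_s(E)\le\Pi(E)\exp\{F(n,t)-cn\operatorname{dist}(t,E)^2+C\}\tag{10}$$
for every Borel set $E$ and every $s\in[n,2n]$.

**Lemma 7.** *Assume (S). There are constants $\gamma_0,c_1,C_2>0$ such that the following holds if $\gamma\le\gamma_0$ and $n$ is large. For every $t\in U$ with $F(n,t)\le c_1n$, there is $t'\in Z$ with*
$$F(4n,t')+c_1n|t'-t|^2\le F(n,t)+C_2.\tag{11}$$

*Proof.* *Step 1: the posterior charges a single scale.* Let $R\ge2$ be a large constant. Put $u_j=2^{-j}u_0$, and let $J$ be the largest index with $u_J\sqrt n\ge R$. Define times
$$s_0=n,\qquad s_{j+1}=s_j+\lceil\sqrt n/u_j\rceil\quad(0\le j<J).$$
All of them are at most $2n$. Let $G$ be the event that, for every $j<J$,
$$\Pi_{s_j}\big(B(t,u_j/(2\Lambda))\big)\ge\tfrac14\quad\Longrightarrow\quad\Pi_{s_{j+1}}\big(B(t,u_{j+1})\big)\ge\tfrac12.$$
For large $R$, Lemma 5(c) gives
$$P_t(G^c)\le\sum_{j<J}Ce^{-c\sqrt n\,u_j}\le\kappa/4.$$

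If $c_1$ is small and $n$ is large, (10) gives $\Pi_n(B(t,u_0))\ge1/2$ on $T_n$. By induction on $j$, one of the following holds on $T_n\cap G$:

1. $\Pi_{s_J}(B(t,u_J))\ge1/2$.
2. For some $j<J$, the annulus $A_j=B(t,u_j)\setminus B(t,u_j/(2\Lambda))$ satisfies $\Pi_{s_j}(A_j)\ge1/4$.

Let $\varepsilon\le1/(\Lambda+1)$ be a small constant, to be fixed in Step 3. Partition each $A_j$ into at most $N_\varepsilon$ cells of diameter at most $\varepsilon u_j$, where $N_\varepsilon$ does not depend on $j$ or $t$. Fix a point $\theta_E$ in each cell $E$.

Call a cell $E\subset A_j$ *heavy* if $\Pi_{s_j}(E)\ge\mu:=1/(4N_\varepsilon)$. Call it *remote* if $B(\theta_E,\Lambda\varepsilon u_j)$ misses $Z$. In case 2 there is a heavy cell.

*Step 2: heavy remote cells are unlikely.* Consider the first time $s_j$, if any, at which a remote cell $E\subset A_j$ is heavy. The ball $B(\theta_E,\Lambda\varepsilon u_j)$ is connected and misses $Z$, so it lies in one hypothesis.

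Take $k=\lceil K/u_j^2\rceil$, with $K$ a large constant. By Lemma 5(c), time $s_j+k$ is confident with conditional $P_{\theta_E}$-probability at least $1/2$. Since $|\theta_E-t|\le u_j$, Lemma 5(b) shows that its conditional $P_t$-probability is at least a constant $p_0>0$. By (9),
$$p_0\,P_t(\tau>n,\ \text{some remote cell is heavy})\le\gamma.$$

Set $\gamma_0=p_0\kappa/4$. By (S), with probability at least $\kappa/4$ the event $T_n\cap G$ occurs and no remote cell is heavy. Fix one such outcome.

*Step 3: return to the prior.* In case 1, (10) gives $-\log\Pi(B(t,u_J))\le F(n,t)+C$. As $u_J<2R/\sqrt n$, inequality (11) holds with $t'=t$.

In case 2, some heavy cell $E\subset A_j$ is not remote. So there is $t'\in Z$ with
$$E\subset B(t',(\Lambda+1)\varepsilon u_j),\qquad |t'-t|\le2u_j.$$
Since $\operatorname{dist}(t,E)\ge u_j/(2\Lambda)$, inequality (10) gives
$$F(4n,t')\le F(n,t)+C+\log(1/\mu)-c_2nu_j^2+4C_1(\Lambda+1)^2\varepsilon^2nu_j^2,$$
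where $c_2>0$ does not depend on $\varepsilon$. Fix $\varepsilon$ so that the last term is at most $c_2nu_j^2/2$. Then (11) holds for $c_1\le c_2/8$. ∎

**Lemma 8.** *Assume (S). There is a constant $D$ such that, for every $\gamma\le\gamma_0$, some $t\in U$ satisfies $\limsup_{\rho\downarrow0}\rho^{-D}\Pi(B(t,\rho))=\infty$.*

*Proof.* Fix $t_0\in U$ and a large $n$. Obtain $t_{k+1}$ from $t_k$ by applying Lemma 7 at time $4^kn$, and write $F_k=F(4^kn,t_k)$. As long as the construction continues,
$$F_k\le F_0+kC_2,\qquad |t_{k+1}-t_k|^2\le\frac{F_0+(k+1)C_2}{c_14^kn}.$$
Since $F_0=o(n)$, taking $n$ large ensures that $F_k\le c_14^kn$ for all $k$, and makes the sum of all displacements as small as we wish. So the construction never leaves $U$, and $t_k$ converges to some $t\in U$.

Now hold $n$ fixed. By the definition of $F_k$ and the displacement bound, a ball about $t$ of radius $O(2^{-k}\sqrt k)$ has prior mass at least $e^{-F_0-kC_2-1}$. Any $D>C_2/\log2$ therefore works. ∎

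This leads to the second main result.

**Theorem 2.** *Let $\Pi$ be any prior satisfying (7), and let the exploration strategy be persistent. For all $t$ in a residual subset of $Z$,*
$$\limsup_{k\to\infty}\ \max_i\Pi_k(H_i)=1\qquad P_t\text{-almost surely.}$$

*Proof.* The set $\{t\in Z:P_t(\tau=\infty)\ge\kappa\}$ is closed in $Z$, because $P_t(\tau=\infty)$ is a decreasing limit of continuous functions. If (S) is false, this set is nowhere dense. A union over $N$ and over rational $\delta,\kappa$ then proves the theorem.

Assume (S), and let $\gamma\le\gamma_0$ be a number to be specified at the end. Take $t$ from Lemma 8 and a small $\rho$ for which $\Pi$ satisfies (3). Put $B=B(t,\rho)$ and $n=\lceil\rho^{-2}\rceil>n_0$. Write $x^k$ for the empirical frequencies at time $k$, and define
$$A=\{\tau>n,\ \text{all counts at time }n\text{ are at least }c_0n,\ |x^n-t|\le R_0\rho\}.$$
Then $P_t(A)\ge\kappa/2$. By Lemma 5(b), $P_\theta(A)\ge c_3$ for all $\theta\in B$, where $c_3>0$ is a constant.

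On $A$, let $\sigma$ be the first $k\ge n$ such that some response to the action selected for step $k+1$ would make time $k+1$ confident. This is a stopping time once the selected action is included in the history, and including it does not change the posterior. When $\sigma$ is finite we have $\sigma<\tau$, so $\sigma$ is not confident. Every response has probability at least $c$ on $\Theta_0$, so (9) gives
$$P_z(A,\ \sigma<\infty)\le C\gamma\qquad\text{for }z\in U.\tag{12}$$

Let $\mathbb P$ be the joint law of $\theta\sim\Pi$ and the interaction. Write $d(\theta)=\operatorname{dist}(\theta,Z)$, and let
$$W=A\cap\{\sigma<\infty,\ |x^\sigma-\theta|\ge d(\theta)\}.$$
We bound $\mathbb P(W)$ from both sides.

*Lower bound.* Every action is selected infinitely often, so the infinite history determines $\theta$ almost surely. By martingale convergence and $\Pi(Z)=0$, we have $\tau<\infty$ $\mathbb P$-almost surely. Hence $\sigma<\infty$ almost surely on $A$.

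For any $x$, the set $\{\theta:|x-\theta|<d(\theta)\}$ lies in a single hypothesis. Indeed, two of its points satisfy $|\theta-\theta'|<d(\theta)+d(\theta')$, so the segment joining them misses $Z$. At the non-confident time $\sigma$, with $x=x^\sigma$, this set has posterior mass at most $1-\delta$. Therefore
$$\mathbb P(W)\ge\delta\,\mathbb P(A)\ge\delta c_3\Pi(B).\tag{13}$$

*Upper bound.* Let $s\ge2R_0$ be an integer and let $K'\ge1$. Take $\theta\in B(t,s\rho)\setminus Z$. For small $\rho$, it has a nearest point $z\in Z$, and $z\in U$.

Split $W$ according to whether $\sigma\le K'/d(\theta)^2$. Bound the first part by Lemma 5(b) and (12), and the second by Lemma 5(a). This gives
$$P_\theta(W)\le Ce^{CK'}\sqrt\gamma+Ce^{-cK'}.$$
For $\theta\notin B(t,s\rho)$, the event $A$ forces $|x^n-\theta|\ge|\theta-t|/2$, so $P_\theta(A)\le Ce^{-cn|\theta-t|^2}$. Integrating these bounds with (3),
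$$\frac{\mathbb P(W)}{\Pi(B)}\le Cs^D\big(e^{CK'}\sqrt\gamma+e^{-cK'}\big)+C\sum_{j\ge s}(j+1)^De^{-cj^2}.\tag{14}$$

None of $c,C,c_3,D$ depends on $\gamma$, $s$ or $K'$. Choose $s$ large, then $K'$ large, and then $\gamma$ small, so that the right side of (14) is less than $\delta c_3$. This contradicts (13). ∎

**Corollary 2.** *In the P-model with $r\ge2$, let $\Pi$ have full support and satisfy $\sum_i\Pi(\mathcal H_i)=1$. Every self-judging automaton with persistent exploration has worst-case accuracy at most $1/2$.*

*Proof.* Apply Theorem 2 with $H_i=\mathcal H_i$. In some environment with tied optimal actions, the automaton stops almost surely. Lemma 1 applies. ∎

**Corollary 3.** *Let $\Pi$ be any prior with full support, let $f:\Theta\to\mathbb R$ be continuous and nonconstant, and let the exploration be persistent. There is an environment $t$ in which, almost surely, the equal-tailed credible intervals for $f$ at every level below one miss $f(t)$ infinitely often.*

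*Proof.* The range of $f$ is uncountable, so it contains a value $v$ with $\Pi(f=v)=0$. Apply Theorem 2 to $H_1=\{f>v\}$ and $H_2=\{f<v\}$. ∎

**Remark 1.** The condition $\Pi(Z)=0$ cannot be dropped from Theorem 2. Suppose $r=1$, $q=2$, and $Z=\{t\}$ has positive prior mass. The posterior odds against $t$ then form a nonnegative $P_t$-martingale, so they are almost surely bounded. This is the classical protection offered by a point null [8]. Theorem 1 shows that atoms in a common prior give no such protection.

### D. The Growth of the Threshold

We return to the P-model and let the threshold vary. The next lemma rests on a convexity argument. The evidence for $\theta_1>\theta_2$ is bounded below by a second difference of the log marginal likelihood, and the average of that second difference is asymptotically the same for all common priors.

**Lemma 9.** *Fix a common prior and $0<\beta<1$. Let $e_1,e_2$ be independent draws from the posteriors of two actions after $n$ selections of each. Let $E_n$ be the event that the posterior probability $\Pr(e_1\le e_2)$ is at most $(\log n)^{-\beta}$. There is $t\in I$ such that, when both reward probabilities equal $t$, $E_n$ almost surely occurs infinitely often.*

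*Proof.* Write $P_t$ for this law and $x_1,x_2$ for the empirical means. By the Berry–Esseen theorem, there is $\gamma\in(0,1/4)$ such that
$$P_t(x_1\ge t+n^{-1/2},\ x_2\le t-n^{-1/2})>\gamma\tag{15}$$
for all $t\in I$ and all large $n$.

Suppose the lemma is false. By the Hewitt–Savage law, for every $t\in I$ only finitely many $E_n$ occur almost surely. The relatively closed sets $\{t:P_t(\bigcup_{n\ge N}E_n)\le\gamma\}$ then cover $I$, so one of them contains an open interval $U$.

Choose $\varepsilon>0$ with $(1+\varepsilon)^4\beta<1$. Shrink $U$ so that $v\le t(1-t)\le(1+\varepsilon)v$ on $U$ for some $v>0$. Let $U'=[p_1,p_2]$ be its middle half.

Define a convex function and its second difference by
$$g_n(x)=\log\int\theta^{nx}(1-\theta)^{n(1-x)}\pi(d\theta),\qquad Q_n(x,h)=g_n(x+h)+g_n(x-h)-2g_n(x).$$
If $x_1\ge x+h$ and $x_2\le x-h$, then
$$\Pr(e_1\le e_2)\le e^{-Q_n(x,h)}.\tag{16}$$
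To see this, use (4) to reduce to $x_1=x+h$ and $x_2=x-h$. Then apply Markov's inequality to $\exp\{nh(\operatorname{logit}e_2-\operatorname{logit}e_1)\}$, whose mean is the right side of (16).

Put $L_n=\beta\log\log n$. By (15), (16) and the choice of $U$, we have $Q_n(x,n^{-1/2})<L_n$ on $U$ for all large $n$. Let
$$z=z_n=\big\lceil\sqrt{(1+\varepsilon)^3vL_n}\,\big\rceil,\qquad h=z/\sqrt n.$$
For $x\in U'$ and large $n$,
$$Q_n(x,h)=\sum_{|j|<z}(z-|j|)\,Q_n(x+jn^{-1/2},n^{-1/2})\le z^2L_n.\tag{17}$$

On $I$, $g_n(x)/n$ converges to $x\log x+(1-x)\log(1-x)$. By convexity, $g_n'/n\to\operatorname{logit}$ locally uniformly. Therefore
$$\begin{aligned}
\int_{U'}Q_n(x,h)\,dx&=\int_{-h}^h(h-|u|)\,[g_n'(p_2+u)-g_n'(p_1+u)]\,du\\
&=(1+o(1))\,z^2\int_{U'}\frac{dx}{x(1-x)}\ \ge\ (1+\varepsilon)L_n|U'|.
\end{aligned}$$
Together with (17), this shows that the set $V_n=\{x\in U':Q_n(x,h)\ge L_n\}$ has Lebesgue measure
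$$|V_n|\ge\varepsilon|U'|/z_n^2.\tag{18}$$

Now let $n_j=\lceil\exp(j^{1+\varepsilon})\rceil$ and $\xi_{i,j}=\sum_{n_{j-1}<k\le n_j}(Y_{i,k}-t)$. The events
$$B_j=\{\xi_{1,j}\ge(z_{n_j}+1)\sqrt{n_j},\ \ \xi_{2,j}\le-(z_{n_j}+1)\sqrt{n_j}\}$$
are independent. Since $z_{n_j}^2=O(\log j)$ and $n_{j-1}/n_j\to0$, the Berry–Esseen theorem gives, uniformly on $U'$,
$$P_t(B_j)\ge\exp\{-(1+o(1))z_{n_j}^2/v\}=j^{-(1+\varepsilon)^4\beta+o(1)}.\tag{19}$$

If $t\in V_{n_j}$, then by (16) the event $B_j$ implies $E_{n_j}$, unless one of the two centered sums up to $n_{j-1}$ exceeds $\sqrt{n_j}$ in absolute value. That exception has probability at most $4e^{-2n_j/n_{j-1}}$, which is summable.

So there is $j_0$ such that, for every $t\in U'$, the union of the $B_j$ with $j\ge j_0$ and $t\in V_{n_j}$ has probability at most $1/2$. By independence,
$$\sum_{j\ge j_0}\mathbf 1\{t\in V_{n_j}\}\,P_t(B_j)\le\log2.$$
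By (18) and (19), the integral of the left side over $U'$ is infinite. This is a contradiction. ∎

**Theorem 3.** *Let $r\ge2$, and let an automaton select every action once per round. Let it stop after round $n$ and output $a_i$ as soon as the posterior probability of $\mathcal H_i$ exceeds $1-\delta_n$, where*
$$\delta_n=\delta_0(\log(n+2))^{-\beta},\qquad 0<\delta_0<1/2,\quad\beta\ge0.$$

1. *If $\beta<1$, the worst-case accuracy is at most $1/2$ for every common prior and every $\delta_0$.*
2. *If $\beta>1$ and $\pi=Beta(2,1)$, then for every $\alpha>0$ there is $\delta_0=\delta_0(\alpha,\beta,r)$ with the following property. In every environment with a unique optimal action, the automaton converges almost surely and has accuracy at least $1-\alpha$.*

*Proof.* For part 1, take $t$ from Lemma 9 with an exponent $\beta'\in(\beta,1)$. Consider the environment $(t,t,s,\dots,s)$, where $s\in I$ and $s<t$. The posterior probability of the complement of $\mathcal H_1$ is at most $\sum_{j\ge2}\Pr(e_1\le e_j)$.

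By (1) and the strong law of large numbers, the terms with $j\ge3$ decay exponentially. The term with $j=2$ is infinitely often at most $(\log n)^{-\beta'}=o(\delta_n)$. So the automaton stops almost surely, and Lemma 1 applies.

Part 2 is proved in the Appendix. ∎

## V. Discussion of the Scope of the Results

The unfavorable environments are close to ties, and we give no estimate of how close they must be. The results are therefore consistent with the high accuracies that PFLA attains on the benchmarks of [2]. They are also consistent with $\epsilon$-optimality, in which the threshold may depend on the environment. What fails is the existence of one threshold that serves all environments.

Some cases are not settled here. Corollaries 1 and 2 do not cover priors other than common priors when the exploration is not persistent, or when such a prior gives positive mass to ties. Theorem 3 is proved only for cyclic exploration. With two actions, that is the allocation PFLA makes in each pair of steps.

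## VI. Conclusion

A fixed posterior threshold does not yield environment-independent accuracy for two broad classes of Bayesian learning automata. With a common independent prior, no exploration strategy makes a convergent automaton better than guessing in the worst case. With persistent exploration, a full-support prior can give worst-case accuracy above $1/2$ only if it gives positive probability to ties. Under cyclic exploration and a common prior, uniform accuracy is restored by a threshold that approaches one slightly faster than $1/\log n$, and that exponent cannot be lowered. The main open question is whether a dependent prior without ties can succeed under highly unbalanced exploration.

## Appendix: Proof of Theorem 3, Part 2

We use the classical method of geometric blocks (see [14], [15] for related bounds), with some care near the endpoints $0$ and $1$. Convergence is immediate, because the posterior error decays exponentially almost surely.

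The inequality of Zubkov and Serov [17] states that, for $X\sim\mathrm{Bin}(N,y)$ and $1\le k\le N-1$,
$$P(X\le k-1)\le\Phi\Big(\operatorname{sgn}(k/N-y)\sqrt{2N\,\mathrm{kl}(k/N,y)}\Big)\le P(X\le k),\tag{20}$$
where $\Phi$ is the standard normal distribution function. Fix $\varepsilon>0$ with $(1+\varepsilon)^3<\beta$. Constants below depend only on $\varepsilon$ and $\beta$.

Let $a_1$ be optimal and let $j\ne1$. Write $S_i$ for the number of rewards of $a_i$ after round $n$, and put $N=n+2$. Block $k$ consists of the rounds with $N_k/(1+\varepsilon)\le N<N_k$, where $N_k=(1+\varepsilon)^k$. In a nonempty block, let $y$ be the point of $[1/N_k,1-1/N_k]$ nearest to $\theta_1$. Define
$$W_j=N\,\mathrm{kl}\Big(\frac{S_j+2}N,y\Big)\mathbf 1\Big\{\frac{S_j+2}N>y\Big\},\qquad W_1=N\,\mathrm{kl}\Big(\frac{S_1+1}N,y\Big)\mathbf 1\Big\{\frac{S_1+1}N<y\Big\}.$$

The beta–binomial identity gives
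$$\Pr(e_j<y)=P(X\ge S_j+2),\qquad \Pr(e_1>y)=P(X\le S_1+1).$$
By (20) and the bound $\Phi(-\sqrt{2u})\ge ce^{-(1+\varepsilon)u}$, these are at least $ce^{-(1+\varepsilon)W_j}$ and $ce^{-(1+\varepsilon)W_1}$, respectively. The endpoint $S_j+2=N$ is covered by $y^N=e^{-W_j}$. Stopping with output $a_j$ requires $\Pr(e_j<y)\Pr(e_1>y)<\delta_n$, and hence
$$e^{(1+\varepsilon)(W_j+W_1)}\ge c/\delta_n.\tag{21}$$

Let $W_j^*$ and $W_1^*$ be the maxima over the block. We claim that each satisfies
$$P(W^*\ge u)\le\max(e^2,u)^2\,e^{-u/(1+\varepsilon)}\qquad(u>2).\tag{22}$$

Consider $W_j^*$. If $\theta_j>y$, then $y=1-1/N_k$ and $W_j\le N\log(1/y)\le2$. So assume $\theta_j\le y$. Choose $z\in(y,1)$ with $N_k\mathrm{kl}(z,y)=u$; if there is no such $z$, the event in (22) is empty.

If $W_j\ge u$, then $(S_j+2)/N\ge z$, and so
$$\Big(\frac zy\Big)^{S_j+2}\Big(\frac{1-z}{1-y}\Big)^{n-S_j}\ge e^{N\mathrm{kl}(z,y)}\ge e^{u/(1+\varepsilon)}.$$
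The left side is a nonnegative supermartingale in $n$ with initial value $(z/y)^2$. Also $z/y\le\max(e^2,u)$, because $z\ge e^2y$ implies $z\le\mathrm{kl}(z,y)=u/N_k\le uy$. Ville's maximal inequality now gives (22).

For $W_1^*$, exchange rewards and penalties. If $\theta_1<y$, then $y=1/N_k$ and $W_1\le2$. Otherwise the same argument applies with $z<y$, and the initial value is $z(1-z)/(y(1-y))\le\max(e^2,u)$.

By (22), each maximum satisfies $\mathbb E\exp\{W^*/(1+\varepsilon)^2\}\le C$, and the two maxima are independent. In block $k$ we have $\delta_n\le C\delta_0k^{-\beta}$. Apply Markov's inequality to (21), and sum over blocks and over $j$. The error probability is at most
$$C(r-1)\sum_{k\ge1}(\delta_0k^{-\beta})^{(1+\varepsilon)^{-3}}\le C(r-1)\,\delta_0^{(1+\varepsilon)^{-3}}.$$
This bound does not depend on the environment, and it is at most $\alpha$ for small $\delta_0$. ∎

## References

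[1] K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*. Prentice Hall, 1989.

[2] H. Ge, S. Li, J. Li, and X. Ren, "A parameter-free learning automaton scheme," arXiv preprint, Nov. 2017.

[3] M. Schultzberg and M. Frånberg, "Bayesian inference procedures for A/B testing: An overview," arXiv:2608.12949.

[4] D. Russo, "Simple Bayesian algorithms for best arm identification," arXiv:1602.08448.

[5] J. B. Kadane, M. J. Schervish, and T. Seidenfeld, "Reasoning to a foregone conclusion," *J. Amer. Statist. Assoc.*, vol. 91, 1996.

[6] K. Jang, J. Komiyama, and K. Yamazaki, "Fixed confidence best arm identification in the Bayesian setting," arXiv:2402.10429.

[7] F. J. Anscombe, "Fixed-sample-size analysis of sequential observations," *Biometrics*, vol. 10, 1954.

[8] J. Cornfield, "A Bayesian test of some classical hypotheses, with applications to sequential clinical trials," *J. Amer. Statist. Assoc.*, vol. 61, 1966.

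[9] A. Hendriksen, R. de Heide, and P. Grünwald, "Optional stopping with Bayes factors: A categorization and extension of folklore results, with an application to invariant situations," arXiv:1807.09077.

[10] R. de Heide and P. Grünwald, "Why optional stopping can be a problem for Bayesians," arXiv:1708.08278.

[11] D. A. Freedman, "On the asymptotic behavior of Bayes estimates in the discrete case II," *Ann. Math. Statist.*, vol. 36, 1965.

[12] G. Belot, "Bayesian orgulity," *Philosophy of Science*, vol. 80, 2013.

[13] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, vol. 35, 1964.

[14] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, 1970.

[15] E. Kaufmann and W. M. Koolen, "Mixture martingales revisited with applications to sequential tests and confidence intervals," *J. Mach. Learn. Res.*, vol. 22, 2021.

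[16] X. Shang, R. de Heide, E. Kaufmann, P. Ménard, and M. Valko, "Fixed-confidence guarantees for Bayesian best-arm identification," arXiv:1910.10945.

[17] A. M. Zubkov and A. A. Serov, "A complete proof of universal inequalities for the distribution function of the binomial law," *Theory Probab. Appl.*, vol. 57, 2013.
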